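\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[2][]{\|{#2}\|_{#1}}
\newcommand{\scp}[2]{\langle{#1},\,{#2}\rangle}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\bigO}{\mathcal{O}}

\title{The exact linear rate of the projection proximal-point algorithm for $\ell^1$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection proximal-point algorithm is studied for least squares functionals with an $\ell^1$ penalty in infinite dimensions. Lorenz obtained $Q$-linear convergence, with an unspecified factor, for operators which are bounded on $\ell^2$ and injective on finitely supported sequences.

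We remove both assumptions and determine the factor. Linear convergence holds for every weak*-to-weak continuous operator on $\ell^1$. The worst-case asymptotic factor is an explicit algebraic function of the error tolerance, the regularization parameter and one curvature constant, and it is attained in every single problem. We also show that the inner loop of the original algorithm may fail to stop, and that after a small change its length stays bounded. The convergence is then linear in the total number of operator applications.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $H$ be a real Hilbert space, $g\in H$, $\alpha>0$, and let $K$ be a linear operator with values in $H$. Our subject is the problem
\begin{equation}
  \label{eq:problem}
  \min_{u\in\ell^2}\Psi(u),\qquad \Psi(u)=\tfrac12\norm{Ku-g}^2+\alpha\norm[1]{u},
\end{equation}
where $\Psi=\infty$ outside $\ell^1$. Lorenz~\cite{lorenz} proposed to solve it with the method of Solodov and Svaiter~\cite{ss}. In each step $\Psi+\frac{\mu_n}2\norm{\cdot-u^n}^2$ is minimized up to a relative error $\sigma<1$, and $u^n$ is then projected onto a hyperplane which separates it from the minimizers. His main result~\cite[Theorem~4.3]{lorenz} is global $Q$-linear convergence (for bounded $\mu_n$) if $K$ is bounded on $\ell^2$ and has the finite basis injectivity (FBI) property, i.e., is injective on finitely supported sequences.

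The aim of this article is to find the exact rate of the method. With the unit sequences $e_i$, our only standing assumption is that
\begin{equation}
  \label{eq:assumption}
  K:\ell^1\to H\ \text{ is bounded and }\ Ke_i\rightharpoonup 0 .
\end{equation}
Equivalently, $K^*$ maps $H$ into $c_0$, or $K$ is sequentially weak*-to-weak continuous. This is the usual setting of $\ell^1$-regularization theory~\cite[Lemma~3]{fg}. It covers all operators which are bounded on $\ell^2$, and many which are not, such as the dictionary in which the $m$-th vector of an orthonormal system is repeated $m$ times.

For iterated soft-thresholding~\cite{ddd}, linear convergence was proved under the FBI property in~\cite{bl}. Injectivity was dropped in~\cite{bnps} in finite dimensions, and by Garrigos, Rosasco and Villa~\cite{grv} for all operators bounded on $\ell^2$. Local linear convergence of inexact resolvent iterations is also known under metric subregularity; see~\cite{mr} for a recent result. We therefore do not regard the mere removal of the FBI property as new. Optimal factors are known for proximal-point methods with exact steps~\cite{rock,ty,gy}. For inexact steps, Barr\'e, Taylor and Bach~\cite{btb} compute tight worst-case bounds over classes of convex functions. They treat methods with prescribed step sizes, whereas the step size of the projection depends nonlinearly on the error. To our knowledge, the optimal factor of the Solodov--Svaiter method has not been known even for strongly convex functionals.

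Our contribution has three parts. First, we show that for $\mu_n=\mu$ the worst-case asymptotic factor of \emph{each} problem~\eqref{eq:problem} equals $q(\sigma,\mu/\lambda)$. Here $\lambda>0$ is a Hoffman-type constant of the problem,
\[
  q(\sigma,L)=\frac{L}{L+1-\sigma}\qquad\text{for }L\ge 2\sigma+\sqrt{2\sigma(1+\sigma)},
\]
and below this threshold $q(\sigma,L)$ is the root of an explicit cubic. For large $\mu/\lambda$ the number of steps per digit is thus of order $\mu/((1-\sigma)\lambda)$. The Lipschitz estimate used in~\cite{lorenz,ss} cannot by itself give less than the square of this order. Second, the result holds for all operators~\eqref{eq:assumption}, and this is the largest class of bounded operators on $\ell^1$ for which $\Psi$ is always lower semicontinuous on $\ell^2$. Third, we bound the length of the inner loops. This point needs care: one of the two inner solvers of~\cite{lorenz} can run forever when $K$ is a multiple of the identity, so termination is a tacit hypothesis of~\cite[Theorem~4.3]{lorenz}.

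Section~\ref{sec:ppp} contains a sharp estimate for one step and the geometry of~\eqref{eq:problem} needed to apply it. Section~\ref{sec:inner} treats the inner loops. The main theorem is stated and proved in Section~\ref{sec:full}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} has closing remarks.

\section{One step of the projection proximal-point algorithm}
\label{sec:ppp}

We first work in an arbitrary real Hilbert space $X$ and then specialize to~\eqref{eq:problem}. Norms of vectors without a subscript are Hilbert space norms.

\subsection{The contraction factor for general inclusions}

Let $T$ be a set-valued operator on $X$, $\sigma\in[0,1[$ and $\mu>0$. Following~\cite{ss}, a pair $(y,v)$ with $v\in T(y)$ is \emph{admissible} at $u$ if
\begin{equation}
  \label{eq:tol}
  \norm{\mu(u-y)-v}\le\sigma\max\{\norm{v},\mu\norm{u-y}\}.
\end{equation}
The next iterate is
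\begin{equation}
  \label{eq:proj}
  u^+=u-\frac{\scp{v}{u-y}}{\norm{v}^2}\,v .
\end{equation}
If $v=0$, then~\eqref{eq:tol} forces $y=u$, so $0\in T(u)$, and we put $u^+=u$. A \emph{run} is a sequence $(u^n,y^n,v^n)_{n\ge0}$ in which $(y^n,v^n)$ is admissible at $u^n$ with parameter $\mu_n$ and $u^{n+1}=(u^n)^+$.

\begin{definition}
  \label{def:q}
  Let $L_\sigma=2\sigma+\sqrt{2\sigma(1+\sigma)}$. For $L\ge L_\sigma$ put $q(\sigma,L)=L/(L+1-\sigma)$. For $0\le L<L_\sigma$ let $q(\sigma,L)$ be the solution $q\in[\sigma,1[$ of
  \begin{equation}
    \label{eq:cubic}
    \frac{\sigma^2}{q^2}+L\,\frac{1-q}{q}+\frac{L^2}{4}\,\frac{1-q}{1+q}=1 .
  \end{equation}
\end{definition}

In the second case $\sigma>0$. The left side of~\eqref{eq:cubic} decreases strictly in $q$, is at least $1$ at $q=\sigma$, and equals $\sigma^2$ at $q=1$. So the solution exists and is unique. The number $q_\sigma=\sqrt{2\sigma/(1+\sigma)}$ satisfies $L_\sigma(1-q_\sigma)=(1-\sigma)q_\sigma$ and $L_\sigma q_\sigma=2\sigma(1+q_\sigma)$, and hence both formulas give $q_\sigma$ at $L=L_\sigma$. It follows that $q(\sigma,\cdot)$ is continuous and strictly increasing, with $q(\sigma,0)=\sigma$. Note also that $L_\sigma<4$.

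\begin{lemma}
  \label{lem:q}
  Let $q=q(\sigma,L)$ and $a=L(1-q)/2$. Then
  \begin{equation}
    \label{eq:scalar}
    a(1+c)+\sigma\sqrt{1-c^2(1-q^2)}\le q\qquad\text{for all }c\in[0,1].
  \end{equation}
  If $L<L_\sigma$, then $b=q-a$ is positive and
  \begin{equation}
    \label{eq:b}
    b^2=\sigma^2+\frac{a^2}{1-q^2},\qquad c_*:=\frac{a}{(1-q^2)b}\in[0,1[ .
  \end{equation}
\end{lemma}
\begin{proof}
  Let $L\ge L_\sigma$. Then $2a=(1-\sigma)q$, so equality holds in~\eqref{eq:scalar} at $c=1$. This settles the case $\sigma=0$. For $\sigma>0$ the left side is concave in $c$. Its derivative at $c=1$ is $((1+\sigma)q^2-2\sigma)/(2q)$, which is nonnegative since $q\ge q_\sigma$.

  Let $L<L_\sigma$. Equation~\eqref{eq:cubic} gives $2a\le q$, so $b>0$. Multiplied by $q^2$ it reads $q^2-2aq-a^2q^2/(1-q^2)=\sigma^2$, which is the identity in~\eqref{eq:b}. The Cauchy--Schwarz inequality now yields $ac+\sigma\sqrt{1-c^2(1-q^2)}\le b$, i.e.~\eqref{eq:scalar}. For $c=1$ we obtain $2a\le(1-\sigma)q$, and therefore $a/b\le(1-\sigma)/(1+\sigma)=1-q_\sigma^2<1-q^2$.
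\end{proof}

The next theorem is the central estimate. Its first inequality is the separation property from~\cite{ss}.

\begin{theorem}
  \label{thm:step}
  Let $Z\subset X$ be nonempty and $\delta=\dist(\cdot,Z)$. Let $u$, $y$ and $v\ne0$ satisfy~\eqref{eq:tol} and $\scp{v}{y-z}\ge0$ for all $z\in Z$, and let $L\ge0$.
  \begin{enumerate}
  \item[(a)] $\norm{u^+-z}^2+\norm{u^+-u}^2\le\norm{u-z}^2$ for all $z\in Z$. Moreover,
    \[
      (1-\sigma)\norm{v}\le\mu\,\delta(u),\qquad \sqrt{1-\sigma^2}\,\delta(y)\le\delta(u).
    \]
  \item[(b)] If $\mu\,\delta(y)^2\le L\scp{v}{y-z}$ for all $z\in Z$, then $\delta(u^+)\le q(\sigma,L)\,\delta(u)$.
  \item[(c)] If $\mu\,\delta(y)\le L\norm{v}$, then $\delta(u^+)\le\tilde q(\sigma,L)\,\delta(u)$, where
    \[
      \tilde q(\sigma,L)=\frac{\sigma+L\sqrt{1+L^2-\sigma^2}}{1+L^2}.
    \]
  \end{enumerate}
\end{theorem}
\begin{proof}
  After multiplying $u,y,v,Z$ by a common positive factor, $v=\mu e$ with $\norm{e}=1$. Write $u-y=te+f$ with $f\perp e$ and $\theta=\norm{f}$. Then $u^+=u-te=y+f$. Condition~\eqref{eq:tol} says $(t-1)^2+\theta^2\le\sigma^2\max\{1,t^2+\theta^2\}$, and so
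  \begin{equation}
    \label{eq:disc}
    (t-\kappa)^2+\theta^2\le\sigma^2\kappa^2\qquad\text{for }\kappa=1\text{ or for }\kappa=(1-\sigma^2)^{-1}.
  \end{equation}
  In particular $t\ge1-\sigma$ and $\sqrt{1-\sigma^2}\,\theta\le\sigma t$. For $z\in Z$ we have
  \[
    \norm{u-z}^2=\norm{u^+-z}^2+2t\scp{e}{y-z}+t^2,
  \]
  which gives the first claim in (a). With $m=\inf_{z\in Z}\scp{e}{y-z}\ge0$ it also gives
  \begin{equation}
    \label{eq:drop}
    \delta(u)^2\ge\delta(u^+)^2+2tm+t^2 .
  \end{equation}
  Thus $\delta(u)\ge t\ge1-\sigma$, and
  \[
    \sqrt{1-\sigma^2}\,\delta(y)\le\sqrt{1-\sigma^2}\,\delta(u^+)+\sigma t\le\sqrt{\delta(u^+)^2+t^2}\le\delta(u).
  \]
  This proves (a).

  The points $u$, $y$, $u^+$ may have different nearest points in $Z$. To deal with this, consider $\psi(x)=\sqrt{\delta(x)^2-m^2}$ on the hyperplane $y+e^\perp$. With the orthogonal projection $\Pi$ onto $e^\perp$,
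  \[
    \psi(x)=\inf_{z\in Z}\Bigl(\norm{\Pi(x-z)}^2+\bigl(\scp{e}{y-z}^2-m^2\bigr)\Bigr)^{1/2}
  \]
  is an infimum of $1$-Lipschitz functions. Hence $\psi(u^+)\le\eta+\theta$ with $\eta=\psi(y)$. For any $q\in[0,1]$, estimate~\eqref{eq:drop} now shows
  \[
    \delta(u^+)^2-q^2\delta(u)^2\le m^2+(1-q^2)(\eta+\theta)^2-q^2(m+t)^2 .
  \]
  Choose $c\in[0,1]$ such that, with $\omega=\sqrt{(1-c^2)(1-q^2)}$,
  \[
    \sqrt{m^2+(1-q^2)(\eta+\theta)^2}=cm+\omega(\eta+\theta).
  \]
  Then $\delta(u^+)\le q\,\delta(u)$ follows once $A_1+A_2\le0$, where
  \[
    A_1=(c-q)m+\omega\eta,\qquad A_2=\omega\theta-qt .
  \]
  We use the identities $(c-q)^2+\omega^2=(1-qc)^2$ and $q^2+\omega^2=1-c^2(1-q^2)$. Maximizing $A_2$ over the disc~\eqref{eq:disc} gives
  \begin{equation}
    \label{eq:A2}
    A_2\le\kappa\bigl(\sigma\sqrt{1-c^2(1-q^2)}-q\bigr).
  \end{equation}

  In case (b) take $q=q(\sigma,L)$. The hypothesis $m^2+\eta^2\le Lm$ places $(m,\eta)$ in the disc of radius $L/2$ around $(L/2,0)$. Hence $A_1\le\frac L2(c-q+1-qc)=a(1+c)$. By~\eqref{eq:scalar}, \eqref{eq:A2} and $\kappa\ge1$ we have $A_2\le-a(1+c)$.

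  In case (c) take $q=\tilde q(\sigma,L)$, which is the solution of $q-\sigma=L\sqrt{1-q^2}$. Now $m^2+\eta^2\le L^2$. If $c\ge q$, then $A_1\le L(1-qc)\le L(1-q^2)$, and if $c<q$, then $A_1\le L\omega$. In both cases $A_1\le L\sqrt{1-q^2}=q-\sigma$, while $A_2\le\sigma-q$ by~\eqref{eq:A2}.
\end{proof}

For $\sigma=0$ the two factors are the classical ones of Rockafellar~\cite{rock}. For a $\lambda$-strongly monotone operator, (b) applies with $L=\mu/\lambda$.

\begin{remark}[The limit of the Lipschitz estimate]
  \label{rem:lipschitz}
  The linear rates in~\cite{lorenz,ss} are derived from monotonicity and the hypothesis of (c). Under these assumptions $\tilde q$ is optimal. Indeed, let $T$ be $\mu/L$ times a rotation of $\RR^2$ by a right angle, and take orthonormal vectors $e,e'$ with $T(Le')=\mu e$. Put
  \[
    t=1-\sigma\tilde q,\quad \theta=\sigma\sqrt{1-\tilde q^2},\quad y=Le',\quad v=\mu e,\quad u=te+(L+\theta)e' .
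  \]
  Then~\eqref{eq:tol} holds, and $\sqrt{1-\tilde q^2}\,(L+\theta)=\tilde qt$ gives $\norm{u^+}=\tilde q\norm{u}$. The step can be repeated after a rotation and a scaling. As $L\to\infty$,
  \[
    1-\tilde q(\sigma,L)\sim\frac{(1-\sigma)^2}{2L^2},\qquad\text{whereas}\qquad 1-q(\sigma,L)\sim\frac{1-\sigma}{L}.
  \]
\end{remark}

\subsection{The curvature constant for $\ell^1$-minimization}

From now on $X=\ell^2$ and~\eqref{eq:assumption} holds. With $M=\sup_i\norm{Ke_i}$ we have $\norm{Kx}\le M\norm[1]{x}$ and $\norm[\infty]{K^*r}\le M\norm{r}$. Let $\Sign(y)$ be the set of sequences $w$ with $|w_i|\le1$ and $w_iy_i=|y_i|$ for all $i$. We put
\[
  T(y)=\bigl(K^*(Ky-g)+\alpha\Sign(y)\bigr)\cap\ell^2\qquad(y\in\ell^1),
\]
and $T(y)=\emptyset$ for $y\notin\ell^1$. Since $K^*$ maps into $c_0$, the set $T(y)$ is empty unless $y$ is finitely supported.

By~\eqref{eq:assumption}, the sublevel sets of $\Psi$ are weak* sequentially compact in $\ell^1$. Hence $\Psi$ is lower semicontinuous on $\ell^2$ and its set $Z$ of minimizers is nonempty. Variation of single coordinates and convexity show that $Z=\{z:0\in T(z)\}$. In the same way, the minimizer $x^*$ of $\Psi+\frac\mu2\norm{\cdot-u}^2$ is characterized by $\mu(u-x^*)\in T(x^*)$. So admissible pairs exist at every $u\in\ell^2$. We keep the notation $\delta=\dist(\cdot,Z)$.

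Fix $\bar u\in Z$ and let $p=K^*(g-K\bar u)\in\alpha\Sign(\bar u)$. As in~\cite{hyz,grv} we use the extended support and the gap,
\[
  E=\{i:|p_i|=\alpha\},\qquad \gamma=\alpha-\sup_{i\notin E}|p_i| .
\]
Since $p\in c_0$, the set $E$ is finite and $\gamma>0$. Expanding the square gives, for $x\in\ell^1$,
\begin{equation}
  \label{eq:expand}
  \Psi(x)-\min\Psi=\tfrac12\norm{K(x-\bar u)}^2+B(x),\qquad B(x)=\alpha\norm[1]{x}-\scp{p}{x}\ge0 .
\end{equation}
The function $B$ vanishes exactly on the cone
\[
  C=\{x:\supp x\subset E,\ p_ix_i\ge0\text{ for all }i\}.
\]
Thus $Z=\{x\in C:Kx=K\bar u\}$ is a compact polyhedron, and $p$, $E$, $\gamma$, $C$ do not depend on $\bar u$.

\begin{definition}
  The \emph{curvature} of problem~\eqref{eq:problem} is
  \[
    \lambda=\inf_{x\in C\setminus Z}\frac{\norm{K(x-\bar u)}^2}{\delta(x)^2}.
  \]
  If $E=\emptyset$, i.e.~if $\norm[\infty]{K^*g}<\alpha$, then $C=Z=\{0\}$ and we set $\lambda=\infty$, $1/\lambda=0$.
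\end{definition}

If $\supp\bar u=E$ and the vectors $Ke_i$, $i\in E$, are linearly independent, then $\lambda$ is the smallest eigenvalue of their Gram matrix. In general, $\lambda>0$ is a case of Hoffman's bound~\cite{hoffman}. We give a direct proof, which also provides an extremal direction.

\begin{lemma}
  \label{lem:ray}
  Let $E\ne\emptyset$ and $j\notin E$. Then $0<\lambda<\infty$, and there are $z\in Z$ and a unit vector $h$ supported in $E$ such that
  \begin{equation}
    \label{eq:ray}
    \lambda\tau h+\beta e_j\in T(z+\tau h)\qquad\text{for all sufficiently small }\tau\ge0\text{ and }|\beta| .
  \end{equation}
  For all $\tau\ge0$ and $\beta\in\RR$, the point of $Z$ nearest to $z+\tau h+\beta e_j$ is $z$.
\end{lemma}
\begin{proof}
  For $z\in Z$ the feasible directions of $C$ at $z$ form the cone
  \[
    D_z=\{h:\supp h\subset E,\ p_ih_i\ge0\text{ for }i\in E\setminus\supp z\},
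  \]
  and those of $Z$ form $D_z\cap\ker K$. So a point $z+h\in C$ has nearest point $z$ in $Z$ if and only if $h$ lies in
  \[
    Q_z=\{h\in D_z:\scp{h}{f}\le0\text{ for all }f\in D_z\cap\ker K\}.
  \]
  Therefore $\lambda$ is the infimum of $\norm{Kh}^2$ over the unit vectors of all $Q_z$. Such vectors exist because $C$ is unbounded and $Z$ is not. The closed finite dimensional cone $Q_z$ depends only on $\supp z\subset E$, so the infimum is attained at some $z$ and $h\in Q_z$. It is positive, since $Kh=0$ would allow the choice $f=h$. The statement on nearest points follows from $h\in Q_z$ and $j\notin E$.

  Let $\tau>0$ be so small that $x=z+\tau h\in C$. The differentiable function $\frac12\norm{K(\cdot-z)}^2-\frac\lambda2\delta^2$ on $\RR^E$ is nonnegative on $C$ and vanishes at $x$. Its partial derivatives at $x$ are $\tau f_i$, where $f=K^*Kh-\lambda h$. For $i\in E$ we conclude that $f_i=0$ if $x_i\ne0$, and $p_if_i\ge0$ if $x_i=0$. Consequently
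  \[
    p-\tau f+\beta e_j\in\alpha\Sign(x)\qquad\text{if }\tau\norm[\infty]{f}+|\beta|\le\gamma,
  \]
  and this is also true for $\tau=0$. Adding $K^*(Kx-g)=\tau K^*Kh-p$ gives~\eqref{eq:ray}.
\end{proof}

The next lemma supplies the hypothesis of Theorem~\ref{thm:step}(b), without any loss in the constant near $Z$. We put $\Gamma=2(1+M\lambda^{-1/2})/\gamma$.

\begin{lemma}
  \label{lem:growth}
  For $v\in T(y)$ and $z\in Z$ it holds that
  \begin{align}
    \scp{v}{y-z}&\ge\norm{K(y-z)}^2+B(y),\label{eq:mono}\\
    \delta(y)^2&\le\max\{1/\lambda,\ \Gamma\delta(y)\}\,\scp{v}{y-z}.\label{eq:growth}
  \end{align}
\end{lemma}
\begin{proof}
  We have $v=K^*K(y-z)-p+\alpha w$ with $w\in\Sign(y)$. Since $\scp{p}{z}=\alpha\norm[1]{z}\ge\alpha\scp{w}{z}$, inequality~\eqref{eq:mono} follows.

  Let $x\in C$ arise from $y$ by setting to zero all coordinates with $i\notin E$ or $p_iy_i<0$, and let $\tau=\norm[1]{y-x}$. Then $B(y)\ge\gamma\tau$, and
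  \[
    \delta(y)\le\tau+\lambda^{-1/2}\norm{K(x-z)}\le\lambda^{-1/2}\norm{K(y-z)}+\tfrac12\Gamma B(y).
  \]
  For nonnegative numbers, $d\le d_1+d_2$ implies $d^2\le d_1^2+2d\,d_2$. Hence $\delta(y)^2\le\norm{K(y-z)}^2/\lambda+\Gamma\delta(y)B(y)$, and~\eqref{eq:mono} gives~\eqref{eq:growth}.
\end{proof}

\section{Termination of the solvers for the regularized subproblem}
\label{sec:inner}

In this section $u\in\ell^2$, $\mu>0$ and $\sigma\in\,]0,1[$ are fixed. The subproblem is to minimize
\[
  F(x)=\tfrac12\norm{Kx-g}^2+\Phi(x),\qquad \Phi(x)=\alpha\norm[1]{x}+\tfrac\mu2\norm{x-u}^2 .
\]
For a finitely supported candidate $y$, the choice of $v$ in~\cite{lorenz} is
\[
  \epsilon(y)=(\id-P_{\alpha\Sign(y)})\bigl(\mu(u-y)-K^*(Ky-g)\bigr),\qquad v(y)=\mu(u-y)-\epsilon(y),
\]
where $P$ is the coordinatewise projection. This residual is minimal:
\begin{equation}
  \label{eq:minimal}
  |\epsilon(y)_i|\le|f_i|\qquad\text{for all }f\in K^*(Ky-g)+\alpha\Sign(y)+\mu(y-u).
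\end{equation}
With the soft-thresholding $S_\alpha(x)_i=\operatorname{sgn}(x_i)\max\{|x_i|-\alpha,0\}$ we have
\begin{equation}
  \label{eq:offsupp}
  \epsilon(y)_i=S_\alpha\bigl(\mu u-K^*(Ky-g)\bigr)_i\qquad\text{if }y_i=0 .
\end{equation}
So $\epsilon(y)$ is finitely supported and $v(y)\in T(y)$. We say that $y$ \emph{passes the test} if $(y,v(y))$ is admissible at $u$. The map $\epsilon$ is discontinuous, and so convergence of an inner iteration does not imply that an iterate ever passes the test.

\subsection{Damped soft-thresholding}

Here $K$ is bounded on $\ell^2$, with operator norm $\norm{K}\le1$. The first solver of~\cite{lorenz}, started at $x^0=u$, is
\begin{equation}
  \label{eq:soft}
  x^{k+1}=\tfrac1{1+\mu}S_\alpha\bigl(x^k-K^*(Kx^k-g)+\mu u\bigr).
\end{equation}
Its length can be bounded independently of $K$, $g$, $\alpha$ and $u$.

\begin{theorem}
  \label{thm:soft}
  For $k\ge1$ the iterates~\eqref{eq:soft} satisfy
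  \[
    \norm{\epsilon(x^k)}\le\frac{\mu\norm{x^k-u}}{(1+\mu)^k-1}.
  \]
  In particular, $x^k$ passes the test whenever $k\ge\log(1+1/\sigma)/\log(1+\mu)$.
\end{theorem}
\begin{proof}
  As in the surrogate approach of~\cite{ddd}, let $A=\id-K^*K$ and $|x|_A^2=\scp{Ax}{x}$. Then $\norm{Ax}\le|x|_A\le\norm{x}$. With $\Delta_j=x^{j-1}-x^j$, iteration~\eqref{eq:soft} says $A\Delta_j\in T(x^j)+\mu(x^j-u)$. By strong convexity, for $j\ge1$ and all $x$,
  \begin{equation}
    \label{eq:sc}
    F(x)\ge F(x^j)+\scp{A\Delta_j}{x-x^j}+\tfrac\mu2|x-x^j|_A^2 .
  \end{equation}
  For the index $j+1$ and $x=x^j$ this is $F(x^j)-F(x^{j+1})\ge(1+\frac\mu2)|\Delta_{j+1}|_A^2$. Adding~\eqref{eq:sc} with $x=x^{j+1}$ and using the Cauchy--Schwarz inequality, we get $|\Delta_j|_A\ge(1+\mu)|\Delta_{j+1}|_A$.

  Let $\theta=|\Delta_k|_A$ and $a_j=((1+\mu)^{k-j}-1)/\mu$. For $1\le j\le k$ the last two inequalities give $|\Delta_j|_A\ge(1+\mu a_j)\theta$ and
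  \[
    2\bigl(F(x^j)-F(x^k)\bigr)\ge(2+\mu)\theta^2\sum_{i=0}^{k-j-1}(1+\mu)^{2i}=(2a_j+\mu a_j^2)\theta^2 .
  \]
  We show $|x^j-x^k|_A\ge a_j\theta$ by backward induction. This is trivial for $j=k$. If it holds for some $j\ge1$, then~\eqref{eq:sc} with $x=x^k$ yields
  \begin{align*}
    |x^{j-1}-x^k|_A^2&\ge|\Delta_j|_A^2+2\bigl(F(x^j)-F(x^k)\bigr)+(1+\mu)|x^j-x^k|_A^2\\
    &\ge\bigl(1+(1+\mu)a_j\bigr)^2\theta^2=a_{j-1}^2\theta^2 .
  \end{align*}
  Finally, $\norm{\epsilon(x^k)}\le\norm{A\Delta_k}\le\theta\le\norm{u-x^k}/a_0$ by~\eqref{eq:minimal}.
\end{proof}

\subsection{The conditional gradient method}

The second solver of~\cite{lorenz} is the generalized conditional gradient method of~\cite{blhard}. For finitely supported $u$ and $x^0=u$ it reads
\begin{equation}
  \label{eq:cg}
  \begin{aligned}
    w^k&=\tfrac1\mu S_\alpha\bigl(\mu u-K^*(Kx^k-g)\bigr),\\
    G_k&=\Phi(x^k)-\Phi(w^k)+\scp{Kx^k-g}{K(x^k-w^k)},\\
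    s_k&=\min\{1,\ G_k/\norm{K(x^k-w^k)}^2\},\\
    x^{k+1}&=x^k+s_k(w^k-x^k),
  \end{aligned}
\end{equation}
with $s_k=1$ if the denominator vanishes. The point $w^k$ minimizes $w\mapsto\scp{Kx^k-g}{Kw}+\Phi(w)$. In~\cite[Algorithm~4]{lorenz} the test is applied to $x^k$. This can fail, because a coordinate which ought to vanish may only decay geometrically.

\begin{theorem}
  \label{thm:fail}
  Let $H=\ell^2$, $K=\sqrt{2/3}\,\id$, $K^*g=\frac53e_1$ and $\alpha=\mu=1$. If $0<5\eta<1-\sigma$ and $u=(1+5\eta)e_1+\eta^2e_2$, then no iterate $x^k$ of~\eqref{eq:cg} passes the test.
\end{theorem}
\begin{proof}
  We claim that every $x^k$ has the form $(1+3\eta+b)e_1+ae_2$ with
  \[
    0<a\le\eta^2,\qquad 0<|b|\le2\eta,\qquad \xi:=\frac{(1-\eta^2)a}{d^2}\le\frac1{10},\quad\text{where }d=\tfrac53b .
  \]
  For $k=0$ we have $\xi\le9/100$. If the claim holds for $k$, then $w^k=(1+3\eta-\frac23b)e_1$, $x^k-w^k=de_1+ae_2$ and
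  \[
    G_k=(\tfrac12+\chi)(d^2+a^2),\qquad \chi=\frac{\xi d^2+\frac23a^2}{d^2+a^2}.
  \]
  Here $\xi\le\chi\le\xi\bigl(1+\frac{2a}{3(1-\eta^2)}\bigr)<\frac16$, since $\eta<\frac15$. Thus $s_k=\frac34+\frac32\chi<1$, and the new parameters are $a'=(1-6\chi)a/4$, $b'=-(1+10\chi)b/4$ and
  \[
    \xi'=\frac{4\xi(1-6\chi)}{(1+10\chi)^2}\le\frac{4\chi(1-6\chi)}{(1+10\chi)^2}\le\frac1{16}.
  \]
  The last step uses $(1+10\chi)^2-64\chi(1-6\chi)=(1-22\chi)^2$. This proves the claim.

  Every $v\in T(x^k)$ has $v_2=1+\frac23a>1$, while $\norm{u-x^k}\le5\eta<1-\sigma$. So the maximum in~\eqref{eq:tol} is $\norm{v}$, and $\norm{u-x^k-v}>\norm{v}-(1-\sigma)>\sigma\norm{v}$.
\end{proof}

The remedy is to apply the test to $w^k$. The method then works for all operators~\eqref{eq:assumption}, although the gradient of the quadratic term need not even lie in $\ell^2$.

\begin{theorem}
  \label{thm:cg}
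  Let $u$ be finitely supported. Then some $w^k$ from~\eqref{eq:cg} passes the test. If $K$ is bounded on $\ell^2$, the first such $k$ is bounded in terms of $\norm{K}$, $\mu$ and $\sigma$ alone.
\end{theorem}
\begin{proof}
  The minimizer $x^*$ of $F$ satisfies $x^*=\frac1\mu S_\alpha(\mu u-K^*(Kx^*-g))$. If $x^*=u$, then $w^0=u$ passes. So let $R=\norm{u-x^*}>0$, and put $r_k=F(x^k)-F(x^*)$. The minimizing properties of $w^k$ and $x^*$ give
  \begin{equation}
    \label{eq:gaps}
    G_k\ge r_k\ge\tfrac12\norm{K(x^k-x^*)}^2,\qquad G_k\ge\tfrac\mu2\norm{x^k-w^k}^2 .
  \end{equation}
  Let $D_k=(1-s_k)\norm[1]{x^k}+s_k\norm[1]{w^k}-\norm[1]{x^{k+1}}\ge0$. Expanding $F(x^{k+1})$ yields
  \begin{equation}
    \label{eq:descent}
    \begin{aligned}
      r_{k+1}&\le r_k-s_kG_k+\tfrac12s_k^2\norm{K(x^k-w^k)}^2-\alpha D_k\\
      &\le r_k-\tfrac12s_kG_k-\alpha D_k .
    \end{aligned}
  \end{equation}
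  We repeatedly use that $S_\alpha$ maps a convergent sequence in $c_0$ to a convergent sequence whose supports lie in one finite set.

  Suppose that $\inf r_k>0$. Then $\sum s_k$ and $\sum D_k$ are finite by~\eqref{eq:gaps} and~\eqref{eq:descent}. Since $\alpha\norm[1]{x^k}\le F(u)$ and
  \[
    s_k\norm[1]{w^k}=D_k+s_k\norm[1]{x^k}+\norm[1]{x^{k+1}}-\norm[1]{x^k},
  \]
  also $\sum s_k\norm[1]{w^k}$ is finite. So $x^k$ converges in $\ell^1$, and $K^*Kx^k$ converges in $c_0$. Then $w^k$ converges in $\ell^1$ and $\norm{K(x^k-w^k)}$ is bounded. This forces $\inf s_k>0$, a contradiction.

  Hence $r_k\to0$ and $Kx^k\to Kx^*$. It follows that $w^k\to x^*$ with supports in one finite set. By~\eqref{eq:offsupp}, the supports of the $\epsilon(w^k)$ lie in one finite set as well. The definition of $w^k$ and~\eqref{eq:minimal} show
  \begin{equation}
    \label{eq:resw}
    |\epsilon(w^k)_i|\le|(K^*K(w^k-x^k))_i| .
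  \end{equation}
  Thus $\norm{\epsilon(w^k)}\to0$ while $\norm{u-w^k}\to R$, and the test is eventually passed.

  Now let $\norm{K}\le N$ on $\ell^2$, with $N>0$. Then $\norm{w^k-x^*}\le N\norm{K(x^k-x^*)}/\mu$. If $s_0<1$, then $r_1\le G_0\le\norm{K(x^0-w^0)}^2$. If $s_0=1$, the same bound for $r_1$ follows from the first line of~\eqref{eq:descent}. So $r_1\le N^2(1+N^2/\mu)^2R^2$. By~\eqref{eq:gaps}, $s_k\ge s:=\min\{1,\mu/(2N^2)\}$, and therefore $r_k\le(1-s/2)^{k-1}r_1$. Moreover, \eqref{eq:gaps} and~\eqref{eq:resw} give
  \[
    \norm{w^k-x^*}\le\tfrac N\mu\sqrt{2r_k},\qquad \norm{\epsilon(w^k)}\le N\bigl(1+\tfrac{N^2}\mu\bigr)\sqrt{2r_k}.
  \]
  The test is passed once these bounds are below $R/2$ and $\sigma\mu R/2$, respectively, and $R$ cancels from both conditions.
\end{proof}

\section{Full algorithm and exact rate of convergence}
\label{sec:full}

Algorithm~\ref{alg:full} combines the two loops. It is \cite[Algorithm~4]{lorenz} with the inner loop started at $u^n$ and with the corrected test for the conditional gradient method.

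\begin{algorithm}
  \caption{Projection proximal-point algorithm with terminating inner loop}
  \label{alg:full}
  \begin{algorithmic}[1]
    \REQUIRE $\sigma\in\,]0,1[$ and $u^0\in\ell^2$; for~\eqref{eq:soft}, $\norm{K}\le1$; for~\eqref{eq:cg}, $\supp u^0$ finite
    \FOR{$n=0,1,2,\dots$}
    \STATE Choose $\mu_n>0$ and set $\mu=\mu_n$, $u=x^0=u^n$.
    \STATE Let $y^n$ be the first $x^k$, $k\ge1$, of~\eqref{eq:soft}, or the first $w^k$ of~\eqref{eq:cg}, which passes the test.
    \STATE Set $v^n=v(y^n)$ and compute $u^{n+1}=u^+$ from~\eqref{eq:proj}.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

Our main theorem applies to all runs, however the admissible pairs are found.

\begin{theorem}
  \label{thm:main}
  Let $K$ satisfy~\eqref{eq:assumption}, and let $g\in H$, $\alpha>0$, $\sigma\in[0,1[$. For a run with arbitrary $u^0\in\ell^2$ write $\delta_n=\dist(u^n,Z)$.
  \begin{enumerate}
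  \item[(a)] For all $n\ge0$,
    \[
      \delta_{n+1}\le q(\sigma,L_n)\,\delta_n,\qquad L_n=\mu_n\max\Bigl\{\frac1\lambda,\ \frac{\Gamma\delta_n}{\sqrt{1-\sigma^2}}\Bigr\}.
    \]
    If $\sum1/\mu_n=\infty$, then $u^n$ converges strongly to some $u^*\in Z$, and $\norm{u^n-u^*}\le2\delta_n$.
  \item[(b)] If $\mu_n$ is bounded, then $\bar q=q(\sigma,\sup_nL_n)<1$ and
    \[
      \norm{u^{n+1}-u^*}\le\sqrt{1-\tfrac14(1-\bar q)^2}\;\norm{u^n-u^*}\qquad\text{for all }n\ge0 .
    \]
    Moreover, $\Psi(y^n)-\min\Psi=\bigO(\delta_n^2)$, and $y^n\in C$ for all large $n$.
  \item[(c)] If $\mu_n=\mu$ and $q=q(\sigma,\mu/\lambda)$, then (with $0/0=0$)
    \[
      \limsup_{n\to\infty}\frac{\delta_{n+1}}{\delta_n}\le q,\qquad \limsup_{n\to\infty}\norm{u^n-u^*}^{1/n}\le q .
    \]
    We have $\delta_{n+1}\le q\,\delta_n$ as soon as $\delta_n\le\sqrt{1-\sigma^2}/(\lambda\Gamma)$.
  \item[(d)] The factor in (c) is exact. For all $K$, $g$, $\alpha$, $\sigma$ and $\mu$ there is a run with $\mu_n=\mu$, $\delta_0>0$ and $\delta_n=\norm{u^n-u^*}=q^n\delta_0$ for all $n$.
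  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) If $v^n=0$, then $\delta_n=\delta_{n+1}=0$. Otherwise Theorem~\ref{thm:step} applies by~\eqref{eq:mono}. Its part (a) gives $\delta(y^n)\le\delta_n/\sqrt{1-\sigma^2}$. By~\eqref{eq:growth}, the hypothesis of its part (b) then holds with $L=L_n$, which proves the estimate.

  In particular $\delta_n\le\delta_0$, so $L_n\le L_0\mu_n/\mu_0$. Since $L_\sigma<4$,
  \[
    q(\sigma,L_n)\le q(\sigma,L_n+4)\le1-\frac{1-\sigma}{L_n+5}.
  \]
  If $\sum1/\mu_n=\infty$, then $\sum1/(L_n+5)=\infty$, and so $\delta_n\to0$. By Theorem~\ref{thm:step}(a), all $u^m$ with $m\ge n$ lie in the closed ball of radius $\delta_n$ around the point of $Z$ nearest to $u^n$. Hence the sequence is Cauchy, its limit $u^*$ lies in $Z$, and $\norm{u^n-u^*}\le2\delta_n$.

  (b) The $L_n$ are bounded, and
  \[
    \norm{u^{n+1}-u^n}\ge\delta_n-\delta_{n+1}\ge\tfrac12(1-\bar q)\norm{u^n-u^*}.
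  \]
  Theorem~\ref{thm:step}(a) with $z=u^*$ gives the $Q$-linear estimate. It also shows that $\norm{v^n}$ and $\delta(y^n)$ are $\bigO(\delta_n)$. We use~\eqref{eq:mono} at the point of $Z$ nearest to $y^n$ and obtain
  \begin{equation}
    \label{eq:small}
    \norm{K(y^n-u^*)}^2+B(y^n)\le\norm{v^n}\,\delta(y^n)=\bigO(\delta_n^2).
  \end{equation}
  By~\eqref{eq:expand} this bounds the functional values. Finally, $p+v^n-K^*K(y^n-u^*)$ belongs to $\alpha\Sign(y^n)$, and for large $n$ its $\ell^\infty$-distance to $p$ is less than $\gamma$. Then $y^n_i\ne0$ implies $i\in E$ and $p_iy^n_i>0$, that is, $y^n\in C$.

  (c) This follows from (a), since $L_n\to\mu/\lambda$ and $q(\sigma,\cdot)$ is continuous.

  (d) Let $L=\mu/\lambda$. We first find $t>0$ and a unit vector $\nu\in\RR^2$ with nonnegative entries such that
  \begin{equation}
    \label{eq:orbit}
    d=\Bigl(\frac{t\nu_1}{1-q}-L\nu_1,\ \frac{t\nu_2}{1+q}\Bigr)\quad\text{satisfies}\quad\scp{d}{\nu}=t,\quad\norm{d-\nu}=\sigma .
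  \end{equation}
  For $L\ge L_\sigma$ take $\nu=(1,0)$ and $t=1-\sigma$, so that $d=(1-\sigma,0)$. For $L<L_\sigma$ take $a$, $b$ and $c=c_*$ from Lemma~\ref{lem:q}, and put
  \[
    t=1-qb,\qquad \nu_1^2=\frac{(1+c)(1-q)}{2(1-qc)},\qquad \nu_2^2=\frac{(1-c)(1+q)}{2(1-qc)}.
  \]
  From $q=a+b$ and $a=c(1-q^2)b$ we get $qt=a+(1-q^2)b$ and $qct=a(1+c)$. Therefore
  \begin{align*}
    \scp{d}{\nu}&=\frac{t-a(1+c)}{1-qc}=t,\\
    d_1\nu_2-d_2\nu_1&=\nu_1\nu_2\Bigl(\frac{2qt}{1-q^2}-L\Bigr)=2\nu_1\nu_2\,b(1-qc)=b\sqrt{(1-c^2)(1-q^2)} .
  \end{align*}
  These are the components of $d$ along and orthogonal to $\nu$. By~\eqref{eq:b},
  \[
    \norm{d-\nu}^2=q^2b^2+b^2(1-c^2)(1-q^2)=b^2-\frac{a^2}{1-q^2}=\sigma^2,
  \]
  and~\eqref{eq:orbit} is proved.

  If $E\ne\emptyset$, fix $j\notin E$ and take $z$ and $h$ from Lemma~\ref{lem:ray}. If $E=\emptyset$, take $z=0$, $h=e_1$ and $j=2$. With a small $\tau>0$, $\tau_n=\tau q^n$ and $f_n=(-1)^ne_j$, define
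  \begin{equation}
    \label{eq:slow}
    \begin{gathered}
      u^n=z+\tau_nt\Bigl(\frac{\nu_1}{1-q}\,h+\frac{\nu_2}{1+q}\,f_n\Bigr),\\
      y^n=z+\tau_nL\nu_1h,\qquad v^n=\mu\tau_n(\nu_1h+\nu_2f_n).
    \end{gathered}
  \end{equation}
  Then $v^n\in T(y^n)$. For $E\ne\emptyset$ this is~\eqref{eq:ray}. For $E=\emptyset$ we have $y^n=0$, and $T(0)$ contains the ball of radius $\gamma$. In the orthonormal system $h,f_n$, the vectors $u^n-y^n$ and $v^n/\mu$ have coordinates $\tau_nd$ and $\tau_n\nu$. By~\eqref{eq:orbit} the pair $(y^n,v^n)$ is admissible, and $(u^n)^+=u^n-tv^n/\mu=u^{n+1}$. The point of $Z$ nearest to $u^n$ is $z$, and $\norm{u^n-z}=q^n\norm{u^0-z}$.
\end{proof}

The two formulas for $q$ thus describe two kinds of worst case. For $\mu/\lambda\ge L_\sigma$ the run~\eqref{eq:slow} moves along a ray. For $\mu/\lambda<L_\sigma$ it zigzags, much like steepest descent~\cite{akaike}. The second direction is supplied by an inactive coordinate, and such a coordinate exists in every problem because $E$ is finite.

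We now count the inner steps as well.

\begin{theorem}
  \label{thm:work}
  Let $K$ satisfy~\eqref{eq:assumption} and let $\mu_n=\mu$. In every run of Algorithm~\ref{alg:full} the lengths of the inner loops are bounded. Hence $\norm{u^n-u^*}\le\varepsilon$ is reached after $\bigO(\log(1/\varepsilon))$ applications of $K$ and $K^*$.
\end{theorem}
\begin{proof}
  The second claim follows from the first and Theorem~\ref{thm:main}(b). If $K$ is bounded on $\ell^2$, the first claim is contained in Theorems~\ref{thm:soft} and~\ref{thm:cg}. It remains to treat~\eqref{eq:cg} for general $K$. By induction, every $u^n$ is finitely supported and every inner loop stops. Since $|u^n_i|\le\delta_n$ for $i\notin E$, we have for $x\in\ell^1$
  \begin{equation}
    \label{eq:near}
    M\norm{K(x-u^*)}+\mu\delta_n\le\gamma\ \Longrightarrow\ \supp S_\alpha\bigl(\mu u^n-K^*(Kx-g)\bigr)\subset E .
  \end{equation}
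  For large $n$ this applies to $x=y^n\in C$ by~\eqref{eq:small}. Then $\supp\epsilon(y^n)\subset E$ by~\eqref{eq:offsupp}, and so $\supp u^{n+1}\subset E\cup\supp u^n$. Thus all $u^n$ are supported in one finite set $J\supset E$, and $\Psi(u^n)\to\min\Psi$.

  The iterates of the $n$-th inner loop satisfy $\Psi(x^k)\le F(x^k)\le\Psi(u^n)$. By~\eqref{eq:expand}, $\sup_k\norm{K(x^k-u^*)}\to0$ as $n\to\infty$. So for large $n$ all $w^k$ are supported in $E$, by~\eqref{eq:near}. They tend to $\frac1\mu S_\alpha(\mu u^*+p)=u^*$ as $n\to\infty$, uniformly in $k$. Hence~\eqref{eq:near} eventually applies to all $w^k$, and the $\epsilon(w^k)$ are supported in $E$, too. All late inner loops are therefore unchanged if the columns $Ke_i$, $i\notin J$, are replaced by zero. The resulting operator is bounded on $\ell^2$, and Theorem~\ref{thm:cg} gives a bound which is independent of $n$.
\end{proof}

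\section{Examples}
\label{sec:examples}

The following examples show how far the results are optimal and what they say about the parameters.

\subsection{Slow runs with minimal residual}
\label{sec:minres}

Theorem~\ref{thm:main}(d) allows every admissible pair, while \cite[Algorithm~4]{lorenz} always takes $v^n=v(y^n)$. This restriction does not lead to a better function of $\sigma$ and $L=\mu/\lambda>0$.

If $L\ge L_\sigma$, the run~\eqref{eq:slow} already has $v^n=v(y^n)$, in every problem. Indeed, its residual is a multiple of $h$ and so, for small $\tau$, vanishes outside $\supp y^n$. On $\supp y^n$ the coordinates of $v\in T(y^n)$ are uniquely determined.

If $0<L<L_\sigma$, choose $\sigma'<\sigma$ with $L<L_{\sigma'}$, and let $q=q(\sigma',L)$ and $t$ be the numbers from the proof of (d) for $\sigma'$. For $0<l<L$ let $K$ be diagonal with
\[
  K^*K=\operatorname{diag}(\mu/L,\mu/l,\mu/l,\dots),\qquad z=e_1+e_2,\qquad K^*g=K^*Kz+\alpha z .
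\]
Then $Z=\{z\}$ and $\lambda=\mu/L$. We use~\eqref{eq:slow} with $h=e_1$ and $j=2$, but add $\tau_nl\nu_2f_n$ to $y^n$. Then $v^n=K^*K(y^n-z)=v(y^n)$, and in~\eqref{eq:orbit} the entry $d_2$ decreases by $l\nu_2$. The condition $\scp{d}{\nu}=t$ becomes
\[
  \nu_1^2\Bigl(\frac{tq}{1-q}-L\Bigr)=\nu_2^2\Bigl(\frac{tq}{1+q}+l\Bigr).
\]
For $l=0$ it has a solution with $\nu_1,\nu_2>0$, so both brackets are positive. It therefore determines a positive unit vector $\nu$ which depends continuously on $l\ge0$. As $l\to0$ we get $\norm{d-\nu}\to\sigma'<\sigma$. For small $l$ we thus have a run with factor $q(\sigma',L)$, and this tends to $q(\sigma,L)$ as $\sigma'\to\sigma$.

For operators bounded on $\ell^2$, both kinds of runs do occur in \cite[Algorithm~4]{lorenz}, where the start of the inner loop is free. Replacing $(K,g,\alpha,\mu)$ by $(cK,cg,c^2\alpha,c^2\mu)$, we may assume $\norm{K}<1$. Then one step of~\eqref{eq:soft} maps $y^n-(\id-K^*K)^{-1}\epsilon(y^n)$ to $y^n$.

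\subsection{The assumption on the operator}

Let $K:\ell^1\to H$ be bounded, but suppose that $Ke_i\not\rightharpoonup0$. Then there are $g\in H$ and $c>0$ with $\scp{Ke_i}{g}\ge c$ for infinitely many $i$. Let $\alpha<c$, and let $x^N$ be $\tau$ times the average of $N$ such vectors $e_i$. Then $x^N\to0$ in $\ell^2$, but
\[
  \Psi(x^N)\le\Psi(0)-(c-\alpha)\tau+\tfrac12M^2\tau^2 .
\]
For small $\tau>0$ this shows that $\Psi$ is not lower semicontinuous on $\ell^2$.

The algorithm may then be undefined. For $H=\RR$, $Kx=\sum_ix_i$ and $g>\alpha$, the relation $v\in T(y)$ forces $|Ky-g|\le\alpha$, and hence $y\ne0$ and $\scp{v}{y}\ge0$. So no pair is admissible at $u=0$.

\subsection{The role of $\mu$ and $\sigma$}

If $\lambda<\infty$, the condition $\sum1/\mu_n=\infty$ is necessary for all runs to approach $Z$. By~\eqref{eq:ray}, exact steps from $z+\tau h$ lead to $z+\tau h\prod_{m<n}\mu_m/(\mu_m+\lambda)$, and this product tends to zero only if the sum diverges. At the other extreme, $\mu_n\to0$ gives $\limsup\delta_{n+1}/\delta_n\le\sigma$ for every problem.

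By~\eqref{eq:ray}, the hypothesis of Theorem~\ref{thm:step}(c) cannot hold near $Z$ with any $L<\mu/\lambda$. For the tolerance $\sigma=0.9$ recommended in~\cite{lorenz} and $\mu/\lambda=100$, the Lipschitz estimate thus yields at best $1-\tilde q\approx5\cdot10^{-7}$. The true value is $1-q\approx10^{-3}$.

Finally, let $4\lambda\le\mu\le1$ and use damped soft-thresholding. By Theorems~\ref{thm:soft} and~\ref{thm:main}, the asymptotic number of inner steps needed to reduce the error by the factor $\mathrm{e}$ is at most
\[
  \frac{\lceil\log(1+1/\sigma)/\log(1+\mu)\rceil}{\log(1+(1-\sigma)\lambda/\mu)}=\bigO\Bigl(\frac{\log(1+1/\sigma)}{(1-\sigma)\lambda}\Bigr).
\]
The parameter $\mu$ drops out. This agrees with the observation in~\cite{lorenz} that this variant performs about as well as plain soft-thresholding.

\section{Conclusion}
\label{sec:conclusion}

The projection proximal-point algorithm for $\ell^1$-minimization converges globally and $Q$-linearly for every weak*-to-weak continuous operator. Its worst-case asymptotic factor is $q(\sigma,\mu/\lambda)$ in each problem. With the test applied to the search direction, the conditional gradient method realizes the algorithm for this whole class, with a bounded number of operator applications per step. Theorem~\ref{thm:step} does not use the $\ell^1$ structure and also gives the optimal factors of the Solodov--Svaiter method for strongly monotone operators and for monotone operators whose inverse is Lipschitz continuous at zero.

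The lower bounds concern the worst errors which the stopping rule permits, and a particular inner solver with a particular start may do better. For the choice $v^n=v(y^n)$ and $0<\mu/\lambda<L_\sigma$ we proved optimality only over the class of all problems. The exact factor of an individual problem in this case remains open.

\end{document}
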